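# Algorithms for Nonzero-Sum Discounted Stochastic Games with Perturbed Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-person nonzero-sum stochastic games with $N$ states, a bounded number of actions per state, and a fixed discount factor. An adversary chooses the transition law and, subject to a bound on densities, the distributions from which the rewards are independently drawn. Two randomized algorithms are given, with guarantees that hold with high probability over the rewards. The first requires all transition probabilities to be $O(1/N)$ and takes polynomial time. For simultaneous moves it finds a stationary $O(\log N/N)$-equilibrium, and for perfect information it lists all stationary equilibria exactly. The second lists all stationary equilibria of a perfect-information game with any transition law. Up to a polynomial factor, it takes time $\exp(N^{1+o(1)}/d)$ when the transition probabilities are at most $1/d$. A reduction shows that the polynomial bounds cannot survive relaxing either the transition bound or the density bound by a power of $N$, unless PPAD has randomized polynomial algorithms.

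## 1. Introduction

Stochastic games originate with Shapley (Ref. 1). For the discounted zero-sum case, Rao, Chandrasekaran, and Nair (Ref. 2) compared a method of the Hoffman–Karp type (Ref. 3) with one of the Pollatschek–Avi-Itzhak type (Ref. 4). The latter alternately solves a matrix game in each state and evaluates the resulting pair of strategies. It was the faster on their test problem, which had positive transition probabilities and randomly generated rewards, although van der Wal (Ref. 5) later showed that it need not converge. Zero-sum values can now be approximated to any precision in polynomial time; see Ref. 6 and the work cited there.

Reference 2 ends by proposing to treat nonzero-sum games in the same way, solving the game in each state by the Lemke–Howson method (Ref. 7). Stationary equilibria do exist (Fink, Ref. 8), but the proposal meets two obstacles. First, a perfect-information game may have only a mixed stationary equilibrium (Ref. 9), which pure solutions of the stage games never supply. Second, computing a stationary equilibrium is PPAD-hard (Refs. 10–12), even with two players, perfect information, a fixed discount factor, and a fixed small error.

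We ask what remains of the difficulty when transitions are spread out and rewards contain some randomness. The framework is smoothed analysis (Ref. 13), in the bounded-density form of Beier and Vöcking (Ref. 14). Earlier positive results concern random bimatrix games (Ref. 15), quasipolynomial approximation of polymatrix games on random graphs (Ref. 16), and perturbed deterministic zero-sum games (Ref. 17). Perturbed bimatrix games remain hard (Refs. 18–19), and the general smoothed bounds of Ref. 20 are exponential in the dimension. We know of no earlier subexponential bound for exact stationary equilibria in the model studied here.

In the following results, the number of actions, the discount factor, and the density bound are fixed. The transition law is not random.

- **Transition probabilities $O(1/N)$.** With high probability, a stationary $O(\log N/N)$-equilibrium of a simultaneous-move game can be found in polynomial time (Theorem 1). For perfect information, all exact stationary equilibria can be listed in polynomial time (Theorem 2).
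- **Arbitrary transitions and perfect information.** With high probability, all stationary equilibria can be listed in time $\exp(\chi N^{o(1)})$, up to a polynomial factor. Here $\chi$ is essentially the sum of the squared transition probabilities and the self-loop probabilities (Theorem 3).
- **Limits.** A PPAD-complete problem of size $n$ embeds in perturbed games with $\chi=O(n)$. It also embeds in games with transition probabilities at most $2/N$, if the perturbation is polynomially small (Theorem 4).

The first algorithm solves stage games repeatedly, as Ref. 2 proposed, but adds noise to the continuation values. The noise is largest in the states whose solutions are least stable. Its proof is an induction over scales. A solution with few unstable states can be approached with inverse-polynomial probability, even when the rewards of a few states are hidden. Because of this, it is unlikely to have many unstable states at the next finer scale.

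Several ingredients are borrowed. Counting solutions by the probability that an algorithm finds each one is Karger's idea (Ref. 21). Hiding a few random inputs is related to the argument of Moitra and O'Donnell (Ref. 22). The second algorithm uses elimination of actions (MacQueen, Ref. 23) and the deletion method of Rödl and Ruciński (see Ref. 24).

## 2. Stochastic Games with Perturbed Rewards

There are $N\ge4$ states, and each player has at most $K$ actions in each. If the action pair $a$ is used in state $i$, the players receive the reward pair $q_i^a\in[0,1]^2$, and play moves to $j$ with probability $p_{ij}^a$. The discount factor is $\beta\in[0,1)$. All data are rational. The game has *perfect information* if in each state only one player, its *owner*, has a choice.

A stationary pair is an *$\varepsilon$-equilibrium* if no unilateral deviation, from any initial state, raises a player's total discounted payoff by more than $\varepsilon/(1-\beta)$. An *equilibrium* is a stationary $0$-equilibrium.

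The transition law and $\beta$ are fixed first. The scalar rewards are then drawn independently, each from its own finitely supported distribution on $[0,1]$. We assume only that each reward $q$ satisfies

$$\Pr(q\in I)\le\phi\cdot\operatorname{length}(I)\quad\text{for every interval } I \text{ of length at least }1/N. \tag{1}$$

For example, an arbitrary reward may be perturbed uniformly on a fine grid in an interval of fixed length.

Let $\tau\le1$ be the largest total variation distance between two transition rows $p_i^a$. Let $\kappa$ and $H$ be integers such that

$$p_{ij}^a\le\kappa/N\ \text{ for all } i,j,a,\qquad H\ge 1/(1-\beta\tau),$$

and put

$$\chi=1+\sum_{i,a}\Big(p_{ii}^a+\sum_j(p_{ij}^a)^2\Big).$$

We may take $H$ constant if $\beta$ is fixed. We may also do so, uniformly in $\beta$, if $\tau$ is bounded away from one.

Throughout the upper bounds, $K,\phi,H$ are fixed and known, and constants may depend on them. In Section 3.1 the same applies to $\kappa$. We write $|\cdot|$ for the largest absolute entry of an array and $\log$ for the binary logarithm, and set $\ell=\lceil2\ln(8K^2N)\rceil$.

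**2.1. Stage Games.** Let $\bar p$ be the average of all the transition rows. For $h=(h_j)\in(\mathbb R^2)^N$, define

$$(Rh)_i^a=\sum_jR_{ij}^ah_j,\qquad R_{ij}^a=\beta(p_{ij}^a-\bar p_j).$$

Since $|R_{ij}^a|\le\kappa/N$,

$$|Rh|\le\frac\kappa N\sum_j|h_j|. \tag{2}$$

For an array $u=(u_i^a)$ of pairs, the *stage game* in state $i$ is the bimatrix game $q_i+u_i$. Select one of its equilibria by the Lemke–Howson method, with a fixed label and lexicographic tie-breaking. For each format of at most $K$ by $K$ actions, this rule is a fixed finite tree of rational operations and comparisons. Let $f_i(u_i)$ be the selected payoff pair, with each coordinate truncated to $[-H,H]$.

The map $f_i$ can be discontinuous. Call $h^*\in[-H,H]^{2N}$ a *root* if, with $u^*=Rh^*$, each coordinate of $h_i^*$ lies between the infimum and the supremum of that coordinate of $f_i$ on every neighborhood of $u_i^*$.

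**Lemma 1.** A root exists, and every root satisfies $|u^*|\le H-1$. In a perfect-information game, if $v$ is the payoff vector of an equilibrium, then $h_i^*=v_i-\beta\sum_j\bar p_jv_j$ defines a root.

*Proof.* The intervals in the definition give a correspondence from the cube to itself with closed graph and nonempty convex values. Kakutani's theorem gives a root.

Fix a player, and let $D$ be the difference between that player's largest and smallest coordinates of $h^*$. The player's entries of $u^*$ differ from one another by at most $\beta\tau D$, and have absolute value at most $\beta\tau D$. The entries of $q+u^*$ therefore lie in an interval of length $1+\beta\tau D$. Averaging and truncation do not increase this length, so $D\le1+\beta\tau D$. Hence $|u^*|\le\beta\tau/(1-\beta\tau)\le H-1$.

For an equilibrium of a perfect-information game, $h_i^*$ is an average of the pairs $q_i^a+u_i^{*a}$ over the owner's best actions $a$. The same calculation puts all these pairs in $[-H,H]^2$. Each is a limit of values of $f_i$, since raising the owner's entry for $a$ slightly makes $a$ the unique best action. ∎

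**2.2. Perfect Information.** A *pattern* assigns to each state an ordered pair $(a,a')$ of actions, possibly equal. Put $W_i^a(v)=q_i^a+\beta\sum_jp_{ij}^av_j$. A pattern imposes two sets of linear conditions on $v$ in each state:

- in the owner's coordinate, $v_i=W_i^a=W_i^{a'}\ge W_i^b$ for all $b$;
- in the other coordinate, $W_i^a\le v_i\le W_i^{a'}$.

Call the pattern *feasible* if these conditions have a solution. Linear programming decides this and supplies a rational solution.

Every solution is the payoff of an equilibrium: mix $a$ and $a'$ so that the other player receives the prescribed amount. Conversely, every equilibrium payoff solves some pattern: among the owner's best actions, take the worst and the best for the other player. Given an equilibrium payoff $v$, the equilibria with this payoff are exactly the statewise mixtures of best actions whose pairs $W_i^a(v)$ average to $v_i$. This description follows Hansen and Nie (Ref. 12).

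To *list all equilibria* will mean to output all feasible patterns. There are at most $K^{2N}$ patterns. Thus, if one randomized run finds each feasible pattern with probability at least $\pi$, then

$$\lceil N(1+2\ln K)/\pi\rceil \tag{3}$$

independent runs find them all, except with probability at most $e^{-N}$.

**2.3. Two Estimates.** Let $B(u_i,\delta)$ be the open ball $\{u_i':|u_i'-u_i|<\delta\}$. For simultaneous moves, let $\omega_i(u_i,\delta)$ be the diameter of $f_i(B(u_i,\delta))$.

For perfect information we use a larger quantity. Say that $i$ is *tied at* $(u_i,\delta)$ if the owner's two largest entries of $q_i+u_i$ differ by less than $2\delta$. Equivalently, the owner has two best actions somewhere in the ball. Put $\omega_i(u_i,\delta)=2H$ in this case, and $\omega_i(u_i,\delta)=\min(2\delta,2H)$ otherwise.

In both cases, $\omega_i\le2H$, and $\omega_i$ is monotone under inclusion of balls. For a root,

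$$|h_i^*-f_i(u_i')|\le\omega_i(u_i,\delta)\quad\text{whenever }u_i^*,u_i'\in B(u_i,\delta). \tag{4}$$

**Lemma 2.** There is an integer constant $\lambda\ge2H$, depending only on $K,\phi,H$, such that $\mathbb E\,\omega_i(u_i,\delta)\le\lambda\delta$ for every fixed $u_i$ and every $\delta\ge1/N$.

*Proof.* For perfect information, (1) bounds the probability of a tie by $2K^2\phi\delta$. The expectation is therefore at most $(2+4HK^2\phi)\delta$.

For simultaneous moves, we may assume $\delta<1$ and treat the players separately. The oscillation of one coordinate of $f_i$ on the ball is the measure of the set of levels $y\in(-H,H)$ lying strictly between its infimum and supremum. It suffices to show that each fixed level does so with probability $O(\delta)$.

Whether the selected payoff of a bimatrix game exceeds $y$ is determined by the signs of a fixed finite family of polynomials in the entries and $y$. For fixed $y$, let $F_y$ be the product of those that do not vanish identically. If $y$ lies strictly between the infimum and supremum, then $F_y$ has a zero within distance $\delta$ of $q_i+u_i$.

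Add an independent uniform variable on $[0,1/N]$ to each entry of $q_i+u_i$. By (1), the resulting point has density at most $\phi^{2K^2}$ in a cube of side $2$. On the event in question, it is within $2\delta$ of a zero of $F_y$.

We now use Wongkew's theorem (Ref. 25). For a nonzero real polynomial, the points of a cube of side $2$ within distance $x\le2$ of its zero set have volume at most $Cx$, where $C$ depends only on the degree and the dimension. This gives the required probability bound. ∎

**Lemma 3.** Under $P$, let the $\xi_j$ be independent and uniform on $\{-b_j,b_j\}$, where $b_j>0$. Suppose $|z_j|\le b_j$, and let $Q$ be the product law on the same points with means $z_j$. For every event $E$, all real $c_j$, and $x>0$,

$$P(E)\ge Q(E)^2\exp\Big(-\sum_j z_j^2/b_j^2\Big),$$

$$Q\Big(\Big|\sum_jc_j(\xi_j-z_j)\Big|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2\sum_jc_j^2b_j^2}\Big).$$

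*Proof.* The likelihood ratio is $\prod_j(1+z_j\xi_j/b_j^2)$. Its second moment under $P$ is $\prod_j(1+z_j^2/b_j^2)$, so the first assertion follows from the Cauchy–Schwarz inequality. The second is Hoeffding's inequality. ∎

## 3. Algorithms

There are two sources of randomness: the rewards, which are drawn once, and the coins of the algorithm, which are drawn afresh in each run.

**3.1. Algorithm A.** Put

$$M=16\lambda,\qquad G=64\kappa K^2M,\qquad\rho_t=2^{-t},\qquad\delta_t=G\rho_t.$$

Start with $u^{(0)}=0$. For $t=0,\dots,T-1$, perform the following steps.

*Step (1).* Solve the stage games at $u^{(t)}$. Put

$$g_i=f_i(u_i^{(t)}),\qquad w_i=\delta_t+\omega_i(u_i^{(t)},\delta_t).$$

*Step (2).* With $s=\rho_t$, put $\Gamma=Ns^2/(12\kappa^2M\delta_t)$. Let $b_i$ be the least integer power of two with $b_i^2\ge\Gamma w_i$. Obtain $\tilde g$ by adding $\pm b_i$ to each coordinate of $g_i$, using independent fair signs. Put $\tilde u=R\tilde g$.

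*Step (3).* Solve the stage games at $\tilde u$. Obtain $h_i$ by rounding $f_i(\tilde u_i)$ to multiples of $1/N$, and put $u^{(t+1)}=Rh$.

We shall always have $T\le\log N$. Comparing $\omega_i$ with a rational number is a first-order question over the reals of bounded size, and the rounding keeps the iterates short. A run therefore takes polynomial time.

**Theorem 1.** Fix $K,\phi,H,\kappa$. There is a constant $c$ such that the following holds with probability at least $1-N^{-2}$ over the rewards. For every $\varepsilon$ with $c\log N/N\le\varepsilon\le1/2$, a run of Algorithm A with $O(\log(1/\varepsilon))$ iterations produces and certifies a stationary $\varepsilon$-equilibrium with probability at least $\varepsilon^c$. Repetition therefore finds one in expected polynomial time.

**Theorem 2.** Fix $K,\phi,H,\kappa$, and suppose the game has perfect information. With probability at least $1-N^{-2}$ over the rewards, there are only $N^{O(1)}$ feasible patterns. For such rewards, repeated runs of Algorithm A, followed by linear programming, list all equilibria in polynomial time, with failure probability at most $e^{-N}$.

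Call a root *$\rho$-regular* if

$$\sum_i\omega_i(u_i^*,\delta)\le MN\delta\qquad\text{for all }\delta\ge\rho.$$

For the analysis, we also use Algorithm A *masked* on a set $S$ of states. For $i\in S$, this version sets $g_i=h_i=0$ and $w_i=\delta_t+2H$. It never reads the rewards of $S$. Roots and regularity always refer to the original game.

Put $c_0=72(\kappa MG)^2+2$.

**Lemma 4.** Fix the rewards and a $\rho_t$-regular root. Suppose

$$N\rho_t\ge2H(|S|+1),\qquad N\rho_t\ge24H\kappa^2MG\ell. \tag{5}$$

For the run masked on $S$:

(a) $|u^{(t)}-u^*|<\delta_t$ with probability at least $e^{-c_0t}$.

(b) If Steps (1)–(2) are then performed once more, with $s=\rho_t/\sqrt\ell$, the result satisfies $|\tilde u-u^*|<\rho_t$ with overall probability at least $e^{-c_0(t+\ell)}$.

*Proof.* Lemma 1 gives $|u^{(0)}-u^*|<\delta_0$. Consider an iteration of index at most $t$, with parameters $\rho$ and $\delta=G\rho$. Condition on a past for which its input satisfies $|u-u^*|<\delta$. Let $s$ be either $\rho$ or $\rho/\sqrt\ell$.

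Since $B(u_i,\delta)\subset B(u_i^*,2\delta)$, regularity and (5) give

$$\sum_iw_i\le N\delta+2MN\delta+2H|S|\le3MN\delta.$$

Put $z=h^*-g$. Then $|z_i|\le\min(w_i,2H)$, by (4) outside $S$ and directly on $S$. Also $\Gamma\ge2H$ by (5), so $|z_i|\le b_i$.

Apply Lemma 3 with means $z$. Under $Q$, the vector $\tilde g$ has mean $h^*$. Using $\Gamma w_i\le b_i^2\le4\Gamma w_i$, we find

$$2\sum_i\frac{|z_i|^2}{b_i^2}\le\frac{6MN\delta}{\Gamma}=72\Big(\frac{\kappa M\delta}s\Big)^2,\qquad \sum_j(R_{ij}^a)^2b_j^2\le s^2.$$

Thus

$$P(E)\ge Q(E)^2e^{-72(\kappa M\delta/s)^2}. \tag{6}$$

Moreover, each entry of $\zeta=\tilde u-u^*$ has absolute value at least $x$ with $Q$-probability at most $2e^{-x^2/(2s^2)}$.

Take $s=\rho$. If $i\notin S$ and $\nu\rho\le|\zeta_i|<(\nu+1)\rho$, then (4) bounds $|f_i(\tilde u_i)-h_i^*|$ by $\omega_i(u_i^*,(\nu+1)\rho)$. Each $\zeta_i$ has at most $2K^2$ entries. Hence

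$$\mathbb E_Q\sum_{i\notin S}|f_i(\tilde u_i)-h_i^*|\le4K^2MN\rho\sum_{\nu\ge0}(\nu+1)e^{-\nu^2/2}\le12K^2MN\rho.$$

With $Q$-probability at least $1/2$, the sum is at most $24K^2MN\rho$. Masking and rounding add at most $H|S|+1\le N\rho$. Then (2) gives

$$|Rh-u^*|\le25\kappa K^2M\rho<\delta/2.$$

By (6), this event has probability at least $e^{-c_0}$ under the fair signs. Induction proves (a).

For (b), take $s=\rho/\sqrt\ell$. Then $Q(|\zeta|\ge\rho)\le4K^2Ne^{-\ell/2}\le1/2$. By (6), the last step succeeds with probability at least $e^{-c_0\ell}$. ∎

A root depends on all the rewards, so Lemma 2 cannot be applied to it directly. The masked run removes this dependence.

**Lemma 5.** There is a constant $c_1$ such that, with probability at least $1-N^{-2}$, every root is $\rho_t$-regular for every $t$ with $\rho_t\ge c_1\log N/N$.

*Proof.* Choose a constant $c_2$ with $e^{-c_0(\log N+\ell)}\ge N^{-c_2}$, and put $k=\lceil(c_2+3)\log N\rceil$. Choose $c_1$ so that $\rho_t\ge c_1\log N/N$ implies (5) for $|S|\le k$. For these indices, $t\le\log N$ and $k\le N$.

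Every root is $\rho_0$-regular, since $\omega_i\le2H\le M$. Fix one of the indices $t$, and write $\rho=\rho_t$. For an ordered $k$-tuple $S$ of distinct states, put

$$Y_S=\sup\prod_{i\in S}\omega_i(u_i^*,\rho),$$

where the supremum is over all $\rho$-regular roots, and is zero if there are none.

Let $\tilde u$ be the output in Lemma 4(b). If $|\tilde u-u^*|<\rho$, then $B(u_i^*,\rho)\subset B(\tilde u_i,2\rho)$. For each $\rho$-regular root this happens with probability at least $N^{-c_2}$. Therefore, for every realization of the rewards,

$$Y_S\le N^{c_2}\,\mathbb E_{\rm coins}\prod_{i\in S}\omega_i(\tilde u_i,2\rho).$$

The array $\tilde u$ is independent of the rewards of $S$. Conditioning on it and applying Lemma 2 to each state of $S$, we obtain

$$\mathbb EY_S\le N^{c_2}(2\lambda\rho)^k. \tag{7}$$

Suppose some root is $\rho$-regular but not $(\rho/2)$-regular. By monotonicity,

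$$\sum_i\omega_i(u_i^*,\rho)>MN\rho/2=8\lambda N\rho.$$

Deleting up to $k$ terms lowers this sum by at most $2Hk\le N\rho$. Choosing the members of $S$ one at a time therefore gives $\sum_SY_S\ge(4\lambda N\rho)^k$.

There are at most $N^k$ tuples. By (7) and Markov's inequality, this event has probability at most $N^{c_2}2^{-k}\le N^{-3}$. Summing over $t$ completes the proof. ∎

*Proof of Theorem 1.* Assume the conclusion of Lemma 5, and fix a root. Let $T$ be least with $4\kappa M\delta_T\le\varepsilon$. For $c$ large enough, $\rho_T\ge c_1\log N/N$ and $e^{-c_0T}\ge\varepsilon^c$. By Lemma 4(a) with $S=\varnothing$, the array $u=u^{(T)}$ satisfies $|u-u^*|<\delta_T$ with probability at least $\varepsilon^c$.

Let $(x,y)$ consist of the selected equilibria of the stage games at $u$, and let $\bar g$ be their untruncated payoffs. On the event above, truncation changes these payoffs by at most $\delta_T$. Regularity and (4) then give $\sum_i|\bar g_i-h_i^*|\le(M+1)N\delta_T$. By (2),

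$$|R\bar g-u|\le\big(\kappa(M+1)+1\big)\delta_T\le\varepsilon/2.$$

The algorithm tests the inequality $|R\bar g-u|\le\varepsilon/2$, which certifies $(x,y)$ as follows. Put

$$\Delta=\frac{\beta}{1-\beta}\sum_j\bar p_j\bar g_j,\qquad v_i=\bar g_i+\Delta.$$

Then $q_i^a+\beta\sum_jp_{ij}^av_j=q_i^a+(R\bar g)_i^a+\Delta$. With continuation $v$, one step of $(x,y)$ therefore yields at least $v_i-\varepsilon/2$ in each coordinate. A unilateral deviation yields at most $v_i+\varepsilon/2$ in the deviator's coordinate. Iterating these inequalities bounds the gain from any deviation by $\varepsilon/(1-\beta)$. ∎

*Proof of Theorem 2.* Assume again the conclusion of Lemma 5. Let $T$ be largest with $\rho_T\ge c_1\log N/N$. If there is no such $T\ge0$, then $N$ is bounded and we test all patterns.

After a run, let $U$ be the set of states tied at $(u_i^{(T)},\delta_T)$. Discard the run if $|U|>MN\delta_T/H$, a bound that is $O(\log N)$. Otherwise, test all patterns that assign $(a_i,a_i)$ to each $i\notin U$, where $a_i$ is the best action at $u_i^{(T)}$. There are at most $K^{2|U|}=N^{O(1)}$ of these.

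Fix a feasible pattern, one of its solutions, and the root that Lemma 1 associates with it. With probability at least $N^{-c_2}$, we have $|u^{(T)}-u^*|<\delta_T$. In that case

$$2H|U|\le\sum_i\omega_i(u_i^*,2\delta_T)\le2MN\delta_T,$$

so the run is kept. For $i\notin U$, the action $a_i$ is also uniquely best at $u_i^*$. The given pattern is therefore tested.

By (3), polynomially many runs find all feasible patterns except with probability $e^{-N}$. These runs test only $N^{O(1)}$ patterns in total, which also bounds the number of feasible ones. ∎

**3.2. Algorithm B.** Now let the game have perfect information, with no restriction on $\kappa$. A single state may strongly influence another, so each state is given its own error radius. Put

$$V_{ij}=\sum_a(R_{ij}^a)^2,\qquad\theta_i=\max\Big(1/N,\ \max_a|R_{ii}^a|\Big)\le1.$$

Subtracting the average row does not increase the sum of squares of the transition probabilities. Also $\theta_i\le1/N+\bar p_i+\sum_ap_{ii}^a$. Hence

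$$\sum_i\theta_i+\sum_{i,j}V_{ij}\le2\chi. \tag{8}$$

The parameters are

$$m=2^{\lceil\sqrt{\log N\log\log N}\rceil},\qquad Z_0=4\lambda^2\lceil\chi\rceil,\qquad r=768K\ell Z_0m^2,$$

$$\Gamma_t=Nm^{-t},\qquad k_t=r\lceil28\log(5HN)\rceil^t.$$

Let $T$ be least with $\Gamma_T<1/N$. Since $T\le1+2\log N/\log m$,

$$k_T\le\chi\,2^{O(\sqrt{\log N\log\log N})}. \tag{9}$$

The algorithm keeps an array $u$, radii $\rho_i$, a set $U$ of undecided states, and a set $X$ of states whose values it guesses directly. Initially $u=0$, every $\rho_i=H$, all states are in $U$, and $X$ is empty. For $t=0,\dots,T$, perform the following steps.

*Step (1).* Remove from $U$ each state that is not tied at $(u_i,\rho_i)$, and permanently record its best action $a_i$. For every state put

$$w_i=\rho_i+H\mathbf 1_{i\in U},\qquad L_i=w_i/\rho_i.$$

*Step (2).* Search, in a fixed order, for a set $Y$ of at most $2k_t$ states such that

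$$\sum_{i\notin Y}\theta_iL_i+\sum_{\substack{i,j\notin Y\\ i\ne j}}V_{ij}L_iL_j\le Z_0. \tag{10}$$

If there is none, abort. Otherwise add to $X$ the set $Y$ and all states with $w_i\rho_i>\Gamma_t$. If $t=T$, test all patterns that assign $(a_i,a_i)$ outside $U$, and stop.

*Step (3).* Construct $\tilde g$ by independent choices.

- For $j\in X$, draw each coordinate of $\tilde g_j$ uniformly from the multiples of $1/(2N)$ in $[-H,H]$.
- For $j\notin X$, put $g_j=0$ if $j\in U$, and $g_j=q_j^{a_j}+u_j^{a_j}$ otherwise. Add $\pm b_j$, with a fair sign, to each coordinate. Here $b_j$ is the least integer power of two with $b_j^2\ge\Gamma_tL_j$.

Replace $u$ by $R\tilde g$. Replace each $\rho_i$ by the least integer power of two $\rho_i'\ge\sigma_i$, where $\sigma_i>0$ is given by

$$\sigma_i^2=16\ell\Gamma_t\Big(\theta_i+\sum_{j\notin X}V_{ij}L_j\Big). \tag{11}$$

**Theorem 3.** Fix $K,\phi,H$. For a perfect-information game with any transition law, the following holds with probability at least $1-N^{-2}$ over the rewards. Repeated runs of Algorithm B list all equilibria, with failure probability at most $e^{-N}$, in time

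$$\exp\Big(\chi\,2^{O(\sqrt{\log N\log\log N})}\Big)$$

multiplied by a polynomial in the input length. If all $p_{ij}^a\le1/d$, where $1\le d\le N$, the displayed factor is at most $\exp(N^{1+o(1)}/d)$.

*Proof.* We show in turn that few states remain undecided, that aborting is rare, and that each equilibrium is found with sufficient probability.

(i) *Few states remain undecided.* After Step (2), every $i\in U\setminus X$ satisfies

$$H\theta_i\le\rho_i\le\Gamma_t/H. \tag{12}$$

The upper bound follows from $w_i\rho_i\le\Gamma_t$. The lower bound is clear for $t=0$. For $t>0$, it follows from (11), which gives $\rho_i^2\ge\Gamma_t\theta_i\ge H\rho_i\theta_i$.

Consequently $\theta_iL_i\le2$ for all $i\notin X$, and

$$V_{ii}L_i^2\le K\theta_i^2L_i^2\le2K\theta_iL_i. \tag{13}$$

We claim that, after Step (1) of stage $t$,

$$\Phi:=\sum_{i\notin X}w_i\rho_i\le r\Gamma_t. \tag{14}$$

Initially $\Phi\le2H^2N\le r\Gamma_0$. Step (2) can only decrease $\Phi$. By (10), (11), and (13), the new radii satisfy

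$$\Psi:=\sum_{i\notin X}L_i\rho_i'^2\le64\ell\Gamma_t(2K+1)Z_0\le\frac{r\Gamma_t}{4m^2}.$$

The set $U$ only shrinks, and $w_i^2/L_i=w_i\rho_i$. By the Cauchy–Schwarz inequality, the next value of $\Phi$ is at most

$$\sum_{i\notin X}(\rho_i'^2+w_i\rho_i')\le\Psi+\sqrt{\Phi\Psi}\le r\Gamma_t/m.$$

This proves (14).

Stage $t$ therefore adds at most $2k_t+r$ states to $X$, and $|X|\le6k_t$ after it. At stage $T$, (12) is impossible, because $\theta_i\ge1/N>\Gamma_T$. Thus every completed run has $U\subset X$ and $|U|\le6k_T$.

(ii) *Aborting is rare.* Fix in advance all signs and grid values that a run might use. Fix $t$, and give all products below the value zero if the run does not reach stage $t$. We claim that, after Step (1), every set $S$ satisfies

$$\mathbb E\prod_{i\in S}\frac{H\mathbf 1_{i\in U}}{\rho_i}\le(\lambda/2)^{|S|}. \tag{15}$$

Consider the modified run that keeps the states of $S$ in $U$ without testing them. It never reads their rewards. If $S\subset U$ in the actual run, the two runs agree up to the start of stage $t$. Moreover, each $i\in S$ is then tied at the modified run's $(u_i,\rho_i)$.

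Condition on the rewards outside $S$. The modified run's centers and radii are now fixed, and all radii are at least $1/N$ by (11). The ties are independent. By Lemma 2, each has probability at most $\lambda\rho_i/(2H)$. This proves (15). Expanding the product gives

$$\mathbb E\prod_{i\in S}L_i\le(1+\lambda/2)^{|S|}\le\lambda^{|S|}. \tag{16}$$

Each term of (10), taken with $Y=\varnothing$, involves one or two states. Let $J$ be the sum, over all sequences of $k_t$ terms involving pairwise disjoint sets of states, of the product of those terms. By (8) and (16),

$$\mathbb EJ\le(2\chi\lambda^2)^{k_t}.$$

If the run aborts at stage $t$, the terms avoiding any given $2k_t$ or fewer states sum to more than $Z_0$. Choosing terms successively gives $J\ge Z_0^{k_t}$. Thus the probability of aborting at stage $t$ is at most $2^{-k_t}$.

Now average over the coins, apply Markov's inequality, and sum over the at most $N^2$ stages. With probability at least $1-N^{-2}$ over the rewards,

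$$\Pr_{\rm coins}(\text{abort at stage }t)\le N^42^{-k_t}\le2^{-3k_t/4}\qquad\text{for all }t. \tag{17}$$

(iii) *Each equilibrium can be found.* Fix rewards satisfying (17), a feasible pattern, one of its solutions, and the associated root. Let $E_t$ be the event that the run reaches stage $t$, with $|u_i-u_i^*|<\rho_i$ for all $i$ at the start of each stage up to $t$. We prove

$$\Pr(E_t)\ge2^{-k_t/2}. \tag{18}$$

The event $E_0$ is certain by Lemma 1. Given (18), inequality (17) shows that $E_t$ occurs without an abort at stage $t$ with probability at least $2^{-k_t/2-1}$. Let $t<T$, and condition on such a history.

Every recorded action is uniquely best at $u^*$. Hence, for $j\notin X$, the difference $z_j=h_j^*-g_j$ satisfies $|z_j|\le w_j$. Furthermore,

$$b_j^2\ge\Gamma_tL_j\ge w_j^2,\qquad 2\sum_{j\notin X}\frac{|z_j|^2}{b_j^2}\le\frac{2\Phi}{\Gamma_t}\le2r.$$

We also have $\sum_{j\notin X}(R_{ij}^a)^2b_j^2\le\sigma_i^2/(4\ell)$. Under the law $Q$ of Lemma 3, the inequalities

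$$\Big|\sum_{j\notin X}R_{ij}^a(\tilde g_j-h_j^*)\Big|<\sigma_i/2\qquad\text{for all }i,a$$

hold with probability at least $1-4KNe^{-\ell/2}\ge1/2$. Under the fair signs, they therefore hold with probability at least $e^{-2r}/4$.

Independently, all guesses on $X$ are within $1/(2N)$ of $h^*$ with probability at least $(5HN)^{-12k_t}$. Since $\sum_j|R_{ij}^a|\le2$ and $\Gamma_t\ge1/N$, they then contribute an error of at most $1/N\le\sigma_i/4$. Together, these two events imply $E_{t+1}$. Hence

$$-\log\Pr(E_{t+1})\le k_t/2+3+3r+12k_t\log(5HN)\le k_{t+1}/2,$$

which proves (18).

With probability at least $2^{-k_T}$, the event $E_T$ occurs and the run is completed. The given pattern is then tested.

Each search in Step (2) examines at most $(N+1)^{2k_T}$ sets, and the last stage tests at most $K^{12k_T}$ patterns. All numbers have polynomial length: the radii and amplitudes are powers of two with exponents $O(\log N)$ in absolute value, and $u$ undergoes $O(\log N)$ affine updates. The time bound follows from (3) and (9). Finally, $p_{ij}^a\le1/d$ implies $\chi\le1+2KN/d$. ∎

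## 4. Comparison of the Algorithms

Algorithm A has the better bound when $\kappa$ is constant, and it also applies to simultaneous moves. Algorithm B loses a factor $N^{o(1)}$ in its exponent, but that exponent is linear in $\chi$. For instance, transition probabilities at most $N^{-1/2}$ give the bound $\exp(N^{1/2+o(1)})$, whereas testing all patterns takes exponential time. The following construction limits possible improvements of both algorithms.

**4.1. Hard Instances.** An instance of PURE-CIRCUIT has $n$ nodes, each the output of exactly one gate. One must assign values in $\{0,1,\bot\}$ subject to two rules.

- A NOR gate has two inputs and one output. Its output is $1$ if both inputs are $0$, and is $0$ if either input is $1$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$, and both equal the input if the input lies in $\{0,1\}$.

This problem is PPAD-complete (Ref. 26). We adapt the reduction of Hansen and Nie (Ref. 12), replacing states by blocks of states and leaving room for perturbations.

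**Theorem 4.** Given an $n$-node instance, an integer $d\ge1$, and a rational $\eta\in(0,1]$, one can construct a perfect-information game, in time polynomial in its size, with

$$N=(2n+1)d,\qquad K=2,\qquad\beta=1/100,\qquad p_{ij}^a\le\frac{1+(2n+1)\eta}N.$$

If the rewards are changed arbitrarily within $[0,1]$, each by at most $\eta/10^4$, then every stationary $(\eta/10^5)$-equilibrium yields a solution of the instance.

*Proof.* After every action, play moves to a uniformly random state with probability $1-\eta$. With probability $\eta$, it follows the rules below. Put $\gamma=\beta\eta$. For any stationary pair, the payoffs differ by a state-independent constant from those obtained by always following these rules and discounting by $\gamma$. We may therefore compare actions in the latter game.

All blocks have $d$ states, and a move to one or more blocks is uniform over their states. One block is a sink, with zero rewards and moves to itself. Each node has a *gate block*, owned by Player I, and a *node block*, owned by Player II.

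Each nonsink block has a threshold $\mu$ and one or two input blocks owned by the opposite player. Its states have two actions. *Look* pays the owner $0$ and moves to the input blocks. *Pass* pays the owner $\gamma\mu$ and moves to the sink. The two actions carry the labels $0$ and $1$ in some order, and the other player receives the label as a reward. The *signal* of a block is the average probability of label $1$ in it.

Let $\bar s$ be the average signal of the input blocks. The owner's advantage of Look over Pass differs from $\gamma(\bar s-\mu)$ by at most

$$\frac{2\gamma}{100}+\gamma\Big(\frac\gamma{100}+\frac\gamma{1-\gamma}+\frac{\gamma}{100(1-\gamma)}\Big)<0.04\gamma.$$

The terms account, in order, for the two immediate perturbations, the perturbation in the input blocks, all later rewards after Look, and the value of the sink.

If $|\bar s-\mu|\ge0.1$, the inferior action thus loses at least $0.06\gamma$. In a $(\gamma/1000)$-equilibrium, a one-step deviation shows that it has probability at most $0.02$ in each state. Read signals at most $0.02$ as $0$, signals at least $0.98$ as $1$, and all others as $\bot$.

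Connect the blocks as follows.

| Block | Input blocks | Threshold | Label of Look |
|---|---|---|---|
| Node block | Its own gate block | $1/2$ | $1$ |
| Gate block of a NOR output | Both input node blocks | $1/4$ | $0$ |
| Gate block of a first PURIFY output | The input node block | $1/4$ | $1$ |
| Gate block of a second PURIFY output | The input node block | $3/4$ | $1$ |

Each node block copies a Boolean value of its gate block. For NOR, the two constrained cases have $\bar s\le0.02$ and $\bar s\ge0.49$, and give outputs $1$ and $0$. For PURIFY, Boolean inputs are copied. In addition, its first output is $1$ when $\bar s\ge1/2$, and its second is $0$ when $\bar s\le1/2$. The values of the node blocks therefore solve the instance. ∎

Uniform perturbations of the permitted size, on a sufficiently fine grid, satisfy (1) with $\phi=O(1/\eta)$. Fix $\alpha>0$, and let $d$ be a sufficiently high fixed power of $n$. For large $n$, the choice $\eta=1$ gives constant $\phi$ and $\kappa\le N^\alpha$. The choice $\eta=1/(2n+1)$ gives $\kappa=2$ and $\phi\le N^\alpha$. In both cases the permitted error is much larger than $\log N/N$. Hence neither Theorem 1 nor Theorem 2 extends to either range, unless PPAD has randomized polynomial algorithms.

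For $\eta=1$, we also have $\chi=\Theta(n)$ for every $d$. Replacing the exponent in Theorem 3 by $o(\chi)$ would therefore solve PURE-CIRCUIT in randomized time $2^{o(n)}$. If that is impossible, the exponent is optimal up to the factor $N^{o(1)}$.

## 5. Discussion and Conclusions

Repeated solution of bimatrix games does lead to stationary equilibria, to accuracy $O(\log N/N)$, when the transitions are spread out and the rewards are perturbed. The monotone value sequence anticipated in Ref. 2 is not needed. It suffices that each iteration halves the error bound with constant probability. For perfect information, the resulting list also decides whether a pure stationary equilibrium exists. It yields, by linear programming, the best stationary equilibrium for any linear function of the payoffs.

The results have two limitations. First, the degree of the polynomial in Theorems 1 and 2 depends on $K,\phi,H,\kappa$, and the constants in the proofs are far too large to predict practical running times. Theorem 4 shows that a bound jointly polynomial in $N$, $\phi$, and $\kappa$ should not be expected.

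Second, for simultaneous moves we do not obtain exact equilibria. A root may average the payoffs of different bimatrix equilibria, and independent mixed strategies need not realize that average. Whether arbitrary precision is attainable in polynomial time in this case remains open.
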